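# Learning When to Update: The Minimax Regret of Timing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model loses accuracy as it ages, and every refresh has a price. In the *timing bandit* of Lin, Su, Wang and Chen, an operator chooses among $K$ update intervals over $T$ slots. Degradation costs lie in $[0,M]$ and have unknown distributions, while update costs are known and at most $\bar C$. For $T\ge K$ and $\bar C\le MK$, the best known regret bounds are $O(M\sqrt T\log K\log^{3/2}T+(M+\bar C)K^2\log K)$ and $\Omega(M\sqrt T)$. We show that the minimax regret over this range is
$$\Theta\big(M\sqrt{T\log K}+MK\big).$$
The upper bound is attained by Scale-Optimistic Elimination (SOE), which also has logarithmic regret on each fixed instance. The lower bound holds for all causal policies, even with a constant update cost. When the mean degradation is nondecreasing in age and the update cost is a constant $C_0$, a variant has regret $O((M+C_0)\sqrt T)$, with no logarithmic factor and no dependence on $K$.

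## 1 Introduction

Prediction models, digital twins and remote monitors all become less useful as their last update recedes. Updates consume computation and bandwidth, so an operator has to decide how much staleness to tolerate. In a new deployment the cost of staleness is unknown, and it can be measured only by letting the system become stale.

Lin et al. [1] formulated this problem as a timing bandit. An arm is an update interval $k\le K$, and one pull lasts $k$ slots and reveals the degradation at ages $1,\dots,k$. Their main result [1, Theorem 8] bounds the regret of their algorithm BCAE by
$$6M\sqrt{T\log(\sqrt KT)}\,(\log_2K+1)\,L_1+2K^2(\log_2K+1)(\bar C+M),\tag{1}$$
where $L_1=\Theta(\log T)$ for $T\ge K$ and $\bar C\le MK$. They also give a two-arm lower bound of order $\sqrt T$.

These results leave the cost of a large set of intervals undetermined. The bound (1) is larger than $MT$ until $T$ reaches order $K^2\log K$. For longer horizons, it exceeds the lower bound by a factor of at least order $\log K\log^{3/2}T$.

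In this paper, we determine the dependence on both $K$ and $T$ up to a universal constant. Our **contributions** are as follows.

▷ In Secs. 5.1 and 5.2, we develop SOE and prove that its regret is at most
$$56M\sqrt{T(\log_2K+1)}+7MK+\bar C.$$
The assumptions are those of [1]. The first term of (1) improves by a factor of order $\sqrt{\log K}\log^{3/2}T$, and the second by a factor of order at least $K\log K$.

▷ In Sec. 5.2, we prove a matching lower bound $\Omega(M\sqrt{T\log K}+MK)$. In particular, for $T\ge K$, the worst-case regret per slot vanishes exactly when $T/K\to\infty$. For a constant update cost, we also determine how the rate depends on that cost.

▷ In Sec. 5.3, we treat nondecreasing degradation with a convex update cost. A variant of SOE removes the factor $\sqrt{\log K}$ in this case. With a strictly concave update cost, the factor remains necessary even for nondecreasing degradation.

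The study is theoretical, and all proofs are in the appendices.

## 2 Related Work

**Table 1.** Regret bounds for $T\ge K\ge2$ and $\bar C\le K$, with $M=1$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| General [1] | $O(\sqrt T\log K\log^{3/2}T+(1+\bar C)K^2\log K)$ | $\Omega(\sqrt T)$ |
| General (this work) | $O(\sqrt{T\log K}+K)$ | $\Omega(\sqrt{T\log K}+K)$ |
| Nondecreasing degradation, constant cost $C_0>0$ (this work) | $O((1+C_0)\sqrt T)$ | $\Omega(\sqrt T)$ for large $K,T$ |

**Multi-armed Bandit.** The closest work is [1]. We take from it the model, the dyadic partition of the arms, and the observation that $n$ pulls estimate arm $k$ to accuracy $1/\sqrt{nk}$. Pulling the extreme surviving arm is a known method for one-sided feedback [2].

Chen, He and Zhang [3] study adversarial bandits in which a pull reveals a whole group of arms. They obtain the rate $\sqrt{T\sum_j\log(m_j+1)}$ for group sizes $m_j$, which is of order $\sqrt T\log K$ for dyadic sizes. Our rate is smaller because the estimation errors within a group come from a single random walk.

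Our confidence radius adapts those of MOSS [4] and Improved UCB [5]. We charge regret to the amount by which a confidence bound fails, as in the analysis of MOSS [6, Ch. 9]. We let the best surviving arm deteriorate by a summable amount, as in median elimination [7]. A logarithm-free analysis of phased elimination was recently given for linear bandits [8], where the rate depends on the dimension. Our statistical lower bound uses the change-of-measure method of [9]. The local search in Sec. 5.3 is related to methods for unimodal [10] and convex [11] bandits.

**Age-of-Information and Renewal Optimization.** Tripathi and Modiano [12] learn update thresholds under adversarial age penalties. As computed in [1], their bandit guarantee becomes $\tilde O(K\sqrt T)$ in the present model. Cayci, Eryilmaz and Srikant [13] learn restart times from censored observations. Ganesaraman and Kulkarni [14] use nested observations to obtain instance-dependent logarithmic regret for block replacement. These two works concern different cost processes and do not give the minimax rate of the timing bandit.

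## 3 Model and Problem Formulation

### 3.1 System Model

We use the model of [1] and write $[K]=\{1,\dots,K\}$. At slot $t\le T$ the system has age $a_t\in[K]$, with $a_1=1$. The operator pays and observes a degradation cost drawn afresh from a distribution $f_{a_t}$ on $[0,M]$, whose mean is $\tilde g(a_t)$.

The operator then decides whether to update. An update costs $C(a_t)\ge0$ and gives $a_{t+1}=1$. Otherwise $a_{t+1}=a_t+1$. Updating is compulsory at age $K$.

A policy knows $T$, $K$, $M$ and $C$, but not the *instance* $(f_a)_{a\in[K]}$. It may randomize and use all past observations. We set $C(0)=0$ and $\bar C=\max_kC(k)$.

### 3.2 Benchmark and Performance Metrics

Define
$$G(k)=\sum_{a=1}^k\tilde g(a),\qquad F(k)=G(k)+C(k),\qquad \mu_k=F(k)/k.$$
Let $k^*$ be any minimizer of $\mu_k$, and put $\mu^*=\mu_{k^*}$ and $\Delta_k=\mu_k-\mu^*$. The benchmark in [1] updates every $k^*$ slots. If $T=qk^*+\rho$ with $0\le\rho<k^*$, its expected cost is
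$$OPT(T)=qF(k^*)+G(\rho).\tag{2}$$

A policy with expected total cost $ALG(T)$ has regret $R(T)=ALG(T)-OPT(T)$. The minimax regret $R^*(T,K,C)$ is the infimum over policies of the supremum of $R(T)$ over instances. Constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

## 4 Structure of the Timing Bandit

### 4.1 From Slots to Pulls

The updates cut the horizon into *cycles* of lengths $k_1,k_2,\dots$. A cycle is *complete* if it ends with an update, and a complete cycle of length $k$ is a pull of arm $k$. Only the last cycle can be incomplete. Let $\sigma$ be its length in that case, and let $\sigma=0$ otherwise.

**Lemma 1.** *Every policy satisfies*
$$ALG(T)\ge\mathbb E\sum_{\text{all cycles}}F(k_i)-\bar C\ge T\mu^*-\bar C,\tag{3}$$
$$R(T)\le\mathbb E\sum_{\text{complete cycles}}k_i\Delta_{k_i}+M\,\mathbb E\sigma+\bar C.\tag{4}$$

The proof is in Appendix A. It uses no property of the benchmark other than (3). Our upper bounds therefore also hold against the best finite-horizon policy that knows the instance.

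### 4.2 Candidate Arms and Their Scales

Some arms can be discarded without any observation. Put $c_{\min}=\min_{k\in[K]}C(k)/k$ and
$$\mathcal S=\{k\in[K]:C(k)/k\le c_{\min}+M\}.$$
Since $c_{\min}\le\mu^*\le c_{\min}+M$, we have
$$k^*\in\mathcal S\qquad\text{and}\qquad\Delta_k\le2M\quad\text{for all }k\in\mathcal S.\tag{5}$$

The *groups* are the nonempty sets $\mathcal B_j=\mathcal S\cap[2^j,2^{j+1})$, $j\ge0$. Their number $J$ is at most $\log_2K+1$. We will show that each group costs as much to learn as one arm of an ordinary bandit, regardless of its size.

## 5 Algorithm and Regret Analysis

### 5.1 Our Proposed Algorithm: SOE

SOE uses elimination within each group and lower confidence bounds to choose between groups. Its building block is the following routine, which can be paused between phases.

> **Routine** $\mathrm{Elim}(\mathcal B,\ell,\tau)$, for a set of arms $\mathcal B$, a scale $1\le\ell\le\min\mathcal B$ and a parameter $\tau>0$.
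>
> Start with $\mathcal A_0=\mathcal B$. Phase $r=0,1,\dots$ has four steps.
>
> 1. Set $s_r=2^r\ell$ and $\epsilon_r=M\sqrt{(2+|\ln(s_r/\tau)|)/s_r}$.
> 2. Pull the largest arm of $\mathcal A_r$ exactly $2^r$ times. Let $X_{r,i,a}$ be the cost seen at age $a$ in pull $i$.
> 3. For $k\in\mathcal A_r$, compute $\hat\mu_{k,r}=\frac1k\big(C(k)+2^{-r}\sum_{i\le2^r}\sum_{a\le k}X_{r,i,a}\big)$. Let $\hat\beta_r$ be the smallest of these estimates.
> 4. Set $\mathcal A_{r+1}=\{k\in\mathcal A_r:\hat\mu_{k,r}\le\hat\beta_r+2\epsilon_r\}$ and report the index $L_r=\hat\beta_r-\epsilon_r$.

> **Algorithm 1: Scale-Optimistic Elimination (SOE).**
>
> 1. Set $\tau=T/(16J)$. Run phase $0$ of $\mathrm{Elim}(\mathcal B_j,2^j,\tau)$ for every group.
> 2. Repeatedly choose a group whose latest index is smallest, and run its next phase.
>
> Execution stops after slot $T$, even in the middle of a pull.

**Narrow Confidence Radii.** When $s_r$ is close to $\tau$, the radius has no logarithmic factor. The optimal arm may therefore be eliminated with probability that does not vanish as $T$ grows. The analysis bounds the expected damage from such mistakes.

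**Optimism Across Scales.** BCAE keeps the confidence radii of all surviving arms comparable. SOE refines a group only when that group has the smallest index.

### 5.2 Regret Analysis

Dividing all costs by $M$, we take $M=1$ in Lemmas 2–4 and in Appendices B–F.

For each copy of the routine, draw in advance an independent table of variables $X_{r,i,a}\sim f_a$, for all $r\ge0$, $i\le2^r$ and $a\in[K]$. A pull reads the entries for the ages it visits. Each entry is read at most once, and the past determines which entry is read next. The law of the process is therefore unchanged.

The table defines $\mathcal A_r$, $L_r$ and $\hat\mu_{k,r}$ for all $r$ and all $k\in\mathcal B$, whether or not phase $r$ is executed. Put
$$\xi_r=\max_{k\in\mathcal B}|\hat\mu_{k,r}-\mu_k|,\qquad Z_r=\max\{\xi_r-\epsilon_r,0\},\qquad W=2\sum_{r\ge0}Z_r.$$

The first step controls all arms in $\mathcal B$ without a union bound. It is an application of the classical line-crossing inequality; see [15].

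**Lemma 2 (Uniform confidence bound).** *For $x>0$, $\mathbb P(\xi_r\ge x)\le2e^{-2s_rx^2}$.*

The excess errors $Z_r$ are then summable over all phases. Write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

**Lemma 3.** *We have*
$$\sum_r\|Z_r\|_2\le\frac{0.7}{\sqrt\tau},\qquad\sum_rs_r\|Z_r\|_2\le0.7\sqrt\tau,\qquad\sum_rs_r\|Z_r\|_2^2\le1.$$
*In particular, $\|W\|_2\le1.4/\sqrt\tau$. Moreover, $\sum_{r:s_r\le\tau}s_r\epsilon_r\le6.6\sqrt\tau$, and $\epsilon_r\le\sqrt{2/\tau}$ whenever $s_r>\tau$.*

The next lemma holds on every sample path, including those on which the best arm is lost.

**Lemma 4.** *Let $\beta=\min_{k\in\mathcal B}\mu_k$. For every $r\ge0$,*
$$\min_{k\in\mathcal A_r}\mu_k\le\beta+W,\qquad L_r\le\beta+W,\qquad\max_{k\in\mathcal A_{r+1}}\mu_k\le L_r+4\epsilon_r+Z_r.$$

Lemmas 2–4 are proved in Appendix B. They lead to our main upper bound.

**Theorem 5.** *For every update cost and every instance, SOE satisfies*
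$$R(T)\le56M\sqrt{JT}+7MK+\bar C.$$
*Let $\delta_j$ be the smallest positive gap $\Delta_k$ in $\mathcal B_j$, or $\infty$ if there is none. For $T\ge K\ge2$, SOE also satisfies*
$$R(T)\le O\Big(\sum_j\frac{M^2\log T}{\delta_j}\Big)+7MK+\bar C.$$

The proof is in Appendix C. The index of the group containing $k^*$ never exceeds $\mu^*+W$, where $W$ belongs to that group. This is the only error charged over the whole horizon. Every other error is charged only to the next phase of its own group, so no maximum over groups is needed.

We next show that both main terms are necessary. The result covers constant costs, affine costs and the square-root form used in the simulations of [1].

**Proposition 6.** *Let $C$ be nondecreasing and concave on $\{0,\dots,K\}$, and let $k_0\in[K]$ satisfy $C(k_0)\le Mk_0/4$.*

*(i) If $d\ge1$ is an integer with $2^dk_0\le\min\{K,T\}$, then $R^*(T,K,C)\ge M\sqrt{dT}/1500-\bar C$.*

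*(ii) If $T\ge K\ge16k_0$, then $R^*(T,K,C)\ge MK/128-\bar C$.*

The proof is in Appendix D. For (i), we hide a small reduction in degradation in one of $d$ dyadic ranges of ages. A long pull visits many ranges, but each slot samples only one, so some range receives at most $T/d$ samples. For (ii), we place a stretch of expensive ages before a region that may be cheap.

**Corollary 7 (Minimax regret).** *For all $T\ge K\ge2$,*
$$\sup_{C:\ \bar C\le MK}R^*(T,K,C)=\Theta\big(M\sqrt{T\log K}+MK\big).$$
*If every update costs $C_0$, and $T\ge K\ge256\kappa$ with $\kappa=1+C_0/M$, then*
$$R^*(T,K,C)=\Theta\big(M\sqrt{T\log(K/\kappa)}+MK\big).$$
*SOE attains both rates.*

The proof is in Appendix E.

### 5.3 Climbing Window Elimination (CWE)

In many applications the mean degradation is nondecreasing in age. If $C$ is also convex on $[K]$, for example constant, then $k\Delta_k$ is convex in $k$. Doubling an interval then at least halves its gap, as long as the doubled interval does not exceed $k^*$. A large gap can therefore be detected by comparing nearby scales.

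> **Algorithm 2: Climbing Window Elimination (CWE).**
>
> Put $\ell_j=2^j\min\mathcal S$ and $\mathcal W_j=\mathcal S\cap[\ell_j,4\ell_j]$. Start with $j=0$.
>
> 1. Run successive phases of a fresh copy of $\mathrm{Elim}(\mathcal W_j,\ell_j,T)$.
> 2. If a phase leaves no active arm smaller than $2\ell_j$, increase $j$ by one and return to step 1.
>
> Execution stops after slot $T$.

**Theorem 8.** *Suppose that $\tilde g$ is nondecreasing and $C$ is convex on $[K]$. For all $K$ and $T$, CWE satisfies*
$$R(T)\le O\big(M\sqrt T+\min\{Mk^*,\,C(1)\sqrt T\}\big)+\bar C.$$
*For a constant update cost $C_0$, this is $O((M+C_0)\sqrt T)$, uniformly in $K$.*

The proof is in Appendix F. The regret bounds for windows far below the optimum form a geometric series. Once the left end of a window is nearly optimal or beyond $k^*$, each further move has probability at most $1/4$.

*Remark 1.* Appendix D also shows that, for large $T$, the instances in Proposition 6(i) have nondecreasing $\tilde g$ in two cases. The first is a constant cost $C_0>0$ with $d=1$, so the order $\sqrt T$ in Theorem 8 is optimal. The second is a strictly concave cost with any $d$, so monotone degradation alone does not remove the factor $\sqrt{\log K}$.

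## 6 Conclusion

For $T\ge K$ and update costs up to $MK$, the timing bandit has minimax regret $\Theta(M\sqrt{T\log K}+MK)$. The first term is the regret of an ordinary bandit with one arm per dyadic scale. The second is the cost of exploring the longest intervals once. With nondecreasing degradation and a fixed constant update cost, regret of order $\sqrt T$ is attainable for every $K$.

We have not optimized the constants or evaluated the algorithms empirically. It remains to determine whether the factor $M+C_0$ in Theorem 8 can be reduced to $M$, and to find the minimax rate under temporally correlated degradation.

## Appendix A. Proof of Lemma 1

The age $a_t$ is determined before the cost at slot $t$ is drawn. We may therefore replace that cost by $\tilde g(a_t)$ in expectation, which gives
$$ALG(T)=\mathbb E\Big[\sum_{\text{complete cycles}}F(k_i)+G(\sigma)\Big].$$
We have $G(\sigma)\ge F(\sigma)-\bar C$ and $F(k)\ge k\mu^*$, and the cycle lengths sum to $T$. This proves (3).

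Subtracting $T\mu^*$ from the identity gives
$$ALG(T)-T\mu^*=\mathbb E\Big[\sum_{\text{complete cycles}}k_i\Delta_{k_i}+G(\sigma)-\sigma\mu^*\Big].$$
Here $G(\sigma)-\sigma\mu^*\le M\sigma$. Applying (3) to the benchmark gives $OPT(T)\ge T\mu^*-\bar C$, and (4) follows. ∎

## Appendix B. Proofs of Lemmas 2–4

**Proof of Lemma 2.** Let $n=2^r$ and $S_k=\sum_{a\le k}\sum_{i\le n}(X_{r,i,a}-\tilde g(a))$, so that $\hat\mu_{k,r}-\mu_k=S_k/(nk)$. Hoeffding's lemma states that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$. Hence
$$Y_k=\exp(4xS_k-2x^2nk)$$
is a nonnegative supermartingale in $k$, with $Y_0=1$.

If $S_k\ge xnk$ for some $k\ge\ell$, then $Y_k\ge e^{2x^2nk}\ge e^{2s_rx^2}$. Ville's inequality, $\mathbb P(\max_kY_k\ge y)\le1/y$, bounds the probability of this event by $e^{-2s_rx^2}$. The same argument applies to $-S_k$. ∎

**Proof of Lemma 3.** Put $u_r=s_r/\tau$. By Lemma 2 and $(\epsilon_r+z)^2\ge\epsilon_r^2+z^2$,
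$$\mathbb EZ_r^2\le\int_0^\infty4z\,e^{-2s_r(\epsilon_r^2+z^2)}\,dz=\frac{e^{-2s_r\epsilon_r^2}}{s_r}=\frac{e^{-4}\min\{u_r^2,u_r^{-2}\}}{s_r}.$$
Consequently,
$$\|Z_r\|_2\le\frac{e^{-2}}{\sqrt\tau}\min\{u_r^{1/2},u_r^{-3/2}\},\qquad s_r\|Z_r\|_2\le e^{-2}\sqrt\tau\,\min\{u_r^{3/2},u_r^{-1/2}\}.$$

The sequence $u_r$ doubles at each step. For $\alpha>0$, each of $\sum_{u_r\le1}u_r^\alpha$ and $\sum_{u_r>1}u_r^{-\alpha}$ is thus at most $(1-2^{-\alpha})^{-1}$. The first three claims follow from
$$e^{-2}\big[(1-2^{-1/2})^{-1}+(1-2^{-3/2})^{-1}\big]<0.7\qquad\text{and}\qquad\tfrac83e^{-4}<1.$$
Minkowski's inequality gives the bound on $W$.

The function $u(2-\ln u)$ increases on $(0,1]$. With $w_i=2^{-i/2}$, the Cauchy–Schwarz inequality gives
$$\frac1{\sqrt\tau}\sum_{s_r\le\tau}s_r\epsilon_r\le\sum_{i\ge0}w_i\sqrt{2+i\ln2}\le\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_iw_i(2+i\ln2)\Big)^{1/2}\le\sqrt{3.42\cdot12.55}<6.6.$$
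The last claim follows from $2+\ln u\le2u$ for $u\ge1$. ∎

**Proof of Lemma 4.** Let $\beta_r=\min_{k\in\mathcal A_r}\mu_k$, attained at arm $b$. Let $\hat b$ attain $\hat\beta_r$, and note that $\hat b\in\mathcal A_{r+1}$.

If $b$ survives phase $r$, then $\beta_{r+1}=\beta_r$. Otherwise,
$$\beta_{r+1}\le\mu_{\hat b}\le\hat\beta_r+\xi_r<\hat\mu_{b,r}-2\epsilon_r+\xi_r\le\beta_r+2(\xi_r-\epsilon_r)\le\beta_r+2Z_r.$$
Thus $\beta_r\le\beta+2\sum_{r'<r}Z_{r'}$, which gives the first claim. For the second,
$$L_r\le\hat\mu_{b,r}-\epsilon_r\le\beta_r+Z_r\le\beta+W.$$
Finally, every $k\in\mathcal A_{r+1}$ satisfies $\mu_k\le\hat\beta_r+2\epsilon_r+\xi_r\le L_r+4\epsilon_r+Z_r$. ∎

## Appendix C. Proof of Theorem 5

We add a subscript $j$ to the quantities of group $j$, and write $W^*$ for the variable $W$ of the group containing $k^*$. We bound the terms of (4).

**Initialization and the last cycle.** The initial pull of the highest group has length at most $K$. The other initial pulls have total length at most $2K$, by a geometric sum. By (5), initialization contributes at most $6K$. The incomplete cycle contributes at most $K$.

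**Later phases.** Suppose that SOE starts phase $r+1$ of group $j$. Then $L_{j,r}$ is at most the current index of the group containing $k^*$. By Lemma 4, that index is at most $\mu^*+W^*$. The pulled arm $k$ lies in $\mathcal A_{j,r+1}$, so Lemma 4 gives
$$\Delta_k\le W^*+4\epsilon_{j,r}+Z_{j,r}.\tag{6}$$

Let $t_{j,r}$ be the number of slots in the complete pulls of this phase, with $t_{j,r}=0$ if the phase is never started. On every sample path,
$$t_{j,r}\le2^{r+1}2^{j+1}=4s_{j,r},\qquad\sum_{j,r}t_{j,r}\le T.\tag{7}$$

Multiply (6) by $t_{j,r}$ and sum. Use the second bound in (7) for $W^*$ and for the radii with $s_{j,r}>\tau$. Use the first bound for all remaining terms. The total is at most
$$TW^*+4T\sqrt{2/\tau}+\sum_j\Big(16\sum_{r:s_{j,r}\le\tau}s_{j,r}\epsilon_{j,r}+4\sum_rs_{j,r}Z_{j,r}\Big).$$
By Lemma 3 and $\tau=T/(16J)$, its expectation is at most
$$(1.4+4\sqrt2)\frac T{\sqrt\tau}+108.4\,J\sqrt\tau\le(28.3+27.1)\sqrt{JT}\le56\sqrt{JT}.$$
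This proves the first bound.

**Gap-dependent bound.** Suppose that $\Delta_k>0$ in (6), so that $\Delta_k\ge\delta_j$. Either $\Delta_k\le8\epsilon_{j,r}$ or $\Delta_k\le2(W^*+Z_{j,r})$. In the latter case we use $\Delta_k\le\Delta_k^2/\delta_j$. In both cases,
$$\Delta_k\le8\epsilon_{j,r}\mathbf 1\{8\epsilon_{j,r}\ge\delta_j\}+\frac{8Z_{j,r}^2}{\delta_j}+\frac{8(W^*)^2}{\delta_j}.\tag{8}$$

Phase $r$ has been completed, so $1\le s_{j,r}\le T$. Since $J\le T$, this gives $\epsilon_{j,r}^2\le\Lambda/s_{j,r}$ with $\Lambda=2+\ln(16T)$. We multiply (8) by $t_{j,r}$ and sum, using (7) and Lemma 3.

- The first term vanishes unless $s_{j,r}\le64\Lambda/\delta_j^2$. Each such phase contributes at most $32\sqrt{\Lambda s_{j,r}}$, for a total of $O(\Lambda/\delta_j)$ in group $j$.
- The second term contributes at most $32/\delta_j$ in expectation in group $j$.
- The third term contributes at most $8T\|W^*\|_2^2/\min_j\delta_j=O(J/\min_j\delta_j)$ in expectation over all groups.

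Both $\Lambda$ and $J$ are $O(\log T)$, which proves the second bound. ∎

## Appendix D. Proof of Proposition 6 and Remark 1

**A family of instances.** Define $c(a)=C(k_0)/k_0$ for $a\le k_0$, and $c(a)=C(a)-C(a-1)$ for $a>k_0$. The assumptions on $C$ give $0\le c(a)\le1/4$ and $\sum_{a\le k}c(a)\le C(k)$, with equality for $k\ge k_0$.

For a function $\theta:[K]\to[-1/4,1/4]$ that vanishes on $[k_0]$, set
$$\tilde g(a)=\tfrac12-c(a)+\theta(a)\in[0,1],\qquad H(k)=\sum_{a\le k}\theta(a).$$
Then $G(k)\le k/2+H(k)\le F(k)$. The second inequality is an equality for $k\ge k_0$. It is also an equality for $k=k^*$, because $k^*<k_0$ implies $H(k^*)=0$ and $\mu^*\le\mu_{k_0}=1/2$.

By (2) and (3), every policy therefore satisfies
$$R(T)+\bar C\ge\mathbb E\sum_{t=1}^T\theta(a_t)-qH(k^*)-H(\rho).\tag{9}$$
Fix a policy for the rest of the proof.

**Part (i).** Put $\gamma=\frac1{60}\sqrt{d/T}\le\frac1{60}$. For $j\in[d]$, let $I_j=(2^{j-1}k_0,2^jk_0]$, and let $N_j$ count the slots whose age is in $I_j$. Consider the $d+1$ instances with Bernoulli costs given by
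$$\theta_0(a)=\gamma\mathbf 1\{a>k_0\},\qquad\theta_j(a)=\theta_0(a)-4\gamma\mathbf 1\{a\in I_j\}.$$
Write $\mathbb P_j$, $\mathbb E_j$ and $R_j$ for the law of the history, the expectation and the regret in instance $j$.

In instance $0$ we have $k^*\le k_0$, so (9) gives $R_0+\bar C\ge\gamma\sum_j\mathbb E_0N_j$. If this sum is at least $T/25$, the claim follows, since $\gamma T/25=\sqrt{dT}/1500$. Otherwise, choose $j\in[d]$ with $\mathbb E_0N_j\le T/(25d)$.

Instances $0$ and $j$ differ only on $I_j$. There the means differ by $4\gamma$, and the means of instance $j$ lie in $[1/5,1/2]$. The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, so one observation in $I_j$ has divergence at most $100\gamma^2$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le100\gamma^2\,\mathbb E_0N_j\le1/900.$$
Since $0\le N_j\le T$, Pinsker's inequality yields
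$$\mathbb E_jN_j\le T/25+T/\sqrt{1800}\le0.064\,T.$$

Let $m=2^jk_0$. In instance $j$, the ratio $H(k)/k$ is nonnegative for $k\le m/2$, strictly decreasing on $[m/2,m]$, and strictly increasing afterwards. Also $H(m)\le-\gamma m$. Thus $k^*=m$ and $q\ge1$. Using $H(\rho)\le\gamma m/2$ and $T<(q+1)m$, we get
$$qH(m)+H(\rho)\le-\gamma m(q-\tfrac12)\le-\gamma T/4.$$
Now (9) gives
$$R_j+\bar C\ge\gamma T/4-3\gamma\,\mathbb E_jN_j\ge0.058\,\gamma T\ge\gamma T/25.$$

**Part (ii).** Put $b=\lfloor K/8\rfloor\ge2k_0$. Consider two instances with deterministic costs, given by
$$\theta_A(a)=\tfrac14\mathbf 1\{a>k_0\},\qquad\theta_B(a)=\theta_A(a)-\tfrac12\mathbf 1\{a>b\}.$$
The observations agree until age $b+1$ is first reached. The probability $p$ of reaching that age is therefore the same in both instances.

In instance $A$ we have $k^*\le k_0$, so (9) gives
$$R_A+\bar C\ge p(b+1-k_0)/4\ge pK/64.$$

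In instance $B$ we have $H(k)\ge0$ for $k\le b$, and $H(k)=(2b-k_0-k)/4$ for $k>b$. Hence $k^*=K$, and $\lambda=-H(K)/K$ lies in $[3/16,1/4]$.

Since $H(k)\ge-\lambda k$ for all $k$, the sum $\sum_t\theta_B(a_t)$ is always at least $-\lambda T$. It is nonnegative if age $b+1$ is never reached. Its expectation is thus at least $-p\lambda T$. For the benchmark,
$$qH(K)+H(\rho)=-\lambda T+\sum_{a\le\rho}(\theta_B(a)+\lambda)\le-\lambda T+b/2,$$
because the summands are at most $1/2$ for $a\le b$ and nonpositive afterwards. By (9),
$$R_B+\bar C\ge(1-p)\lambda T-b/2\ge(1-p)\tfrac{3K}{16}-\tfrac K{16}.$$
If $p\ge1/2$, then $R_A+\bar C\ge K/128$. Otherwise $R_B+\bar C\ge K/32$. ∎

**Proof of Remark 1.** For a constant cost $C_0>0$ and $d=1$, the means in instance $1$ take the successive values $\frac12-C_0/k_0$, $\frac12-3\gamma$ and $\frac12+\gamma$. They are nondecreasing once $3\gamma\le C_0/k_0$. The means in instance $0$ are always nondecreasing.

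For strictly concave $C$, the sequence $c(a)$ is strictly decreasing for $a\ge k_0$. All $d+1$ instances have nondecreasing means once $4\gamma\le\min_{k_0\le a<K}(c(a)-c(a+1))$. Both conditions on $\gamma$ hold for large $T$. ∎

## Appendix E. Proof of Corollary 7

For the first statement, Theorem 5 gives the upper bound. For the lower bound, apply Proposition 6 with $C\equiv0$, $k_0=1$ and $d=\lfloor\log_2K\rfloor$. Part (i) gives the term $\sqrt{T\log K}$, and part (ii) gives the term $K$ when $K\ge16$. When $K<16$ we have $K\le4\sqrt T$, so part (i) suffices.

For the second statement, note that $C_0\le K/256$. Every $k\in\mathcal S$ satisfies $C_0/k\le2$, so $k\ge\max\{1,C_0/2\}\ge\kappa/3$. Hence $J\le\log_2(3K/\kappa)+2$, and Theorem 5 gives the upper bound.

For the lower bound, take $k_0=\max\{1,\lceil4C_0\rceil\}\le4\kappa$. Part (ii) gives $R^*\ge K/256\ge C_0$. Now apply part (i) with
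$$d=\lfloor\log_2(K/k_0)\rfloor\ge\tfrac12\log_2(K/\kappa).$$
It gives $2R^*\ge R^*+C_0\ge\sqrt{dT}/1500$. ∎

## Appendix F. Proof of Theorem 8

**Step 1: Consequences of convexity.** The function $k\Delta_k=F(k)-k\mu^*$ is convex, nonnegative and zero at $k^*$. Therefore
$$\Delta_{k'}\le\frac k{k'}\Delta_k\quad(k\le k'\le k^*),\qquad\qquad\Delta_k\le\Delta_{k'}\quad(k^*\le k<k').\tag{10}$$
The first inequality holds because $k\Delta_k$ is nonincreasing up to $k^*$. The second follows from $k\Delta_k\le\frac{k-k^*}{k'-k^*}k'\Delta_{k'}$ and $\frac{k-k^*}{k'-k^*}\le\frac k{k'}$.

The function $\phi(k)=C(k)-c_{\min}k$ is also convex and nonnegative on $[K]$, and it vanishes at some $k_c$. So $\mathcal S=\{k:\phi(k)\le k\}$ is an interval of integers. In particular, every window that CWE enters contains its left end $\ell_j$.

For $k\le k_c$ we have $\phi(k)\le\phi(1)\le C(1)$. Thus $\mathcal S$ contains the smaller of $k_c$ and $\max\{1,\lceil C(1)\rceil\}$, and
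$$\ell_0\le1+C(1).\tag{11}$$

Add a subscript $j$ to the quantities of window $j$, and put $\beta_j=\min_{k\in\mathcal W_j}\mu_k$. Let $V_j$ be the indicator that CWE enters window $j$. It depends only on the tables of earlier windows, so it is independent of the table of window $j$. By Lemma 4, every $k\in\mathcal A_{j,r+1}$ satisfies
$$\mu_k\le\beta_j+U_{j,r},\qquad\text{where }U_{j,r}=W_j+4\epsilon_{j,r}+Z_{j,r}.\tag{12}$$

Phase $r+1$ lasts at most $8s_{j,r}$ slots. A completed phase $r$ has $s_{j,r}\le T=\tau$, and hence $\epsilon_{j,r}\ge\sqrt{2/T}$. All sums over $r$ below are restricted to $s_{j,r}\le T$, and all sums over $j$ to nonempty windows.

**Step 2: How far the window moves.** Put $\eta=1/(4\sqrt T)$. Let $j_0$ be the least $j\ge0$ with $\Delta_{\min\{\ell_j,k^*\}}\le\eta$.

For $j<j_0$, we have $\ell_j<k^*$, and (5) and (10) give $\eta<\Delta_{\ell_j}\le2\ell_0/\ell_j$. Together with $\ell_0\le k^*$, this shows that
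$$\ell_{j_0}\le\min\{2k^*,\,16\ell_0\sqrt T\}.\tag{13}$$

For $j\ge j_0$, (10) gives $\mu_{\ell_j}\le\beta_j+\eta$. Indeed, either $\ell_j\ge k^*$ and $\mu_{\ell_j}=\beta_j$, or $\ell_j<k^*$ and $\Delta_{\ell_j}\le\eta$.

Leaving such a window requires eliminating $\ell_j$ in some completed phase $r$. This forces $\xi_{j,r}>\epsilon_{j,r}-\eta/2\ge0.9\,\epsilon_{j,r}$. By Lemma 2, the probability that this inequality holds for some $r$ is at most
$$\sum_r2e^{-1.62(2+\ln(T/s_{j,r}))}\le2e^{-3.24}\sum_r\frac{s_{j,r}}T\le4e^{-3.24}<\frac14.$$
The event depends only on the table of window $j$. By induction,
$$\mathbb EV_j\le4^{-(j-j_0)}\qquad(j\ge j_0).\tag{14}$$

**Step 3: Initial pulls and the last cycle.** Phase $0$ of window $j$ contributes at most $8\ell_j$ to (4). An incomplete cycle in that window contributes at most $4\ell_j$. By (11), (13) and (14), their expected total is at most
$$12\sum_j\ell_j\,\mathbb EV_j\le36\,\ell_{j_0}=O\big(\sqrt T+\min\{k^*,C(1)\sqrt T\}\big).$$
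It remains to bound the complete pulls in phases $1,2,\dots$.

**Step 4: Windows with $j\le j_0-3$.** Here $4\ell_j<k^*$. Put $\Gamma_j=\Delta_{4\ell_j}$. By (10),
$$\beta_j=\mu^*+\Gamma_j,\qquad\Gamma_j\ge2^{j_0-3-j}\Delta_{\ell_{j_0-1}}>2^{j_0-3-j}\eta.$$

If phase $r+1$ is started, then $\mathcal A_{j,r+1}$ contains an arm smaller than $2\ell_j$. Its gap is at least $2\Gamma_j$ by (10), and at most $\Gamma_j+U_{j,r}$ by (12). Hence $U_{j,r}\ge\Gamma_j$. The arm pulled in this phase therefore has gap at most
$$\Gamma_j+U_{j,r}\le2U_{j,r}\le2U_{j,r}^{3/2}\,\Gamma_j^{-1/2}.$$

Lemma 3 gives $\|U_{j,r}\|_2\le4\epsilon_{j,r}+2.1/\sqrt T\le6\epsilon_{j,r}$. So the expected contribution of window $j$ is at most
$$16\,\Gamma_j^{-1/2}\sum_rs_{j,r}(6\epsilon_{j,r})^{3/2}=O\Big(\Gamma_j^{-1/2}\sum_rs_{j,r}^{1/4}\big(2+\ln(T/s_{j,r})\big)^{3/4}\Big)=O\big(\Gamma_j^{-1/2}T^{1/4}\big).$$
The last step holds because $s_{j,r}$ doubles with $r$ and $\sum_{i\ge0}2^{-i/4}(i+3)^{3/4}$ converges. Summing the geometric series over $j\le j_0-3$ gives $O(\eta^{-1/2}T^{1/4})=O(\sqrt T)$.

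**Step 5: Windows with $j\ge j_1=\max\{0,j_0-2\}$.** The window $\mathcal W_{j_1}$ contains $\min\{\ell_{j_0},k^*\}$, so $\beta_{j_1}\le\mu^*+\eta$.

When CWE leaves window $j$, all surviving arms belong to $\mathcal W_{j+1}$. Lemma 4 then gives $\beta_{j+1}\le\beta_j+W_j$. By (12), the arm pulled in phase $r+1$ of window $j\ge j_1$ has gap at most
$$\eta+\sum_{i=j_1}^jW_i+4\epsilon_{j,r}+Z_{j,r}.$$
These pulls last at most $T$ slots in total, so they contribute at most
$$T\eta+\sum_{j\ge j_1}V_j\Big[TW_j+\sum_r8s_{j,r}\big(4\epsilon_{j,r}+Z_{j,r}\big)\Big].$$

Each bracket is independent of $V_j$ and has expectation $O(\sqrt T)$ by Lemma 3. By (14), $\sum_{j\ge j_1}\mathbb EV_j\le2+4/3$. The expected contribution is therefore $O(\sqrt T)$.

Substituting the bounds of Steps 3–5 into (4) proves the theorem. ∎
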